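# Quasi-Cyclic LDPC Codes With Random Base Matrices Attain the ML Threshold: Bounds and Sliding-Window Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (ML) decoding is studied for quasi-cyclic (QC) LDPC codes obtained from a random $(J,K)$-regular base matrix with $c$ columns and independent random circulants of size $M$. The degrees $3\le J<K$ are fixed and $c\to\infty$. On every binary memoryless symmetric channel, the average equivocation per bit is shown to be asymptotically at most its replica-symmetric value, uniformly in $M$ and in the distribution of the shifts. The resulting threshold is the ML threshold of the unstructured ensemble on the binary erasure channel (BEC), and on all such channels when $K$ is even. On the BEC the bound is exact.

Below the threshold, with uniform shifts, the frame error rate vanishes for all $M\le\exp(e^{\alpha c})$, where $\alpha>0$ depends on the degrees and the channel. For $M\ge\exp(K^c)$ it tends to one on every noisy channel. Finally, for shifts at most $\mu$, wrap-around sliding-window ML decoding with window size $W$ has bit error rate $O(\mu/W)+o(1)$ below the threshold.

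## I. Introduction

Most low-density parity-check (LDPC) codes in use are quasi-cyclic, while the theory of their ML decoding concerns unstructured random graphs. Bocharova, Kudryashov, Skachek, Rosnes, and Ytrehus [1] met this mismatch on the BEC. They bounded the ML error probability of unstructured regular ensembles, introduced a wrap-around sliding-window ML (SWML) decoder for QC codes, and compared the two by simulation. They attributed part of the remaining gap to the QC structure, which neither their bounds nor the known thresholds account for. This raises two questions. Does the QC structure lower the ML threshold? Can a window decoder reach that threshold?

For unstructured ensembles [2], [3], much is known. The ML threshold on the BEC was studied in [4], and a general rank formula was proved in [9]. For even $K$, Montanari [5] showed that the replica-symmetric expression is a lower bound on the equivocation. Giurgiu, Macris, and Urbanke [8] proved it exact for sufficiently large degrees and even $K$, using threshold saturation for spatially coupled codes [6], [7].

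These results do not cover QC ensembles with unbounded circulant size. Such a code has length $n=cM$ but is described by only $O(c\log n)$ bits, and its distance properties are different. For a $J\times K$ array of circulant permutation matrices the minimum distance is at most $(J+1)!$ [10], a bound attained for large $M$ [12]. Bounds independent of $M$ hold for general base matrices [11]. The usual remedy is to enlarge the base matrix before lifting [13]. ML decoding of QC codes on the BEC was also investigated in [14]. We know of no earlier determination of the ML threshold of a QC ensemble with fixed degrees and unbounded circulant size.

In this paper, we answer both questions for large random base matrices.

1. The equivocation of the QC ensemble is asymptotically at most the replica-symmetric value, uniformly in $M$ (Theorem 1). On the BEC equality holds, so the QC and unstructured thresholds coincide (Theorem 5).
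2. Below the threshold, uniform shifts give vanishing frame error rate (FER) even when $M$ is doubly exponential in $c$ (Theorem 3). This order of growth is optimal (Theorem 2). Thus a base matrix with $\Theta(\log\log n)$ columns is sufficient, and no smaller order is.
3. Below the threshold, the bit error rate (BER) of SWML decoding vanishes when $c\to\infty$ and the window is long compared with the syndrome memory (Theorem 4).

We make no threshold claim for a fixed small base matrix. On channels other than the BEC we prove achievability only, and do not exclude that QC codes do better.

The proof of Theorem 1 uses the increment scheme of Aizenman, Sims, and Starr [15] and the pinning argument of [16]. These lead to an entropy functional of the kind introduced by Bowen [17]. We bound it by the chain rule in a random order, as is done with independent labels in [18]. Our order instead imitates spatial coupling, and exists only on tree-like neighborhoods. The use of coupling as a proof device comes from [8], but we need no interpolation. Only Shannon inequalities are applied to the $M$-bit blocks, which is why the error terms do not depend on $M$. Theorem 3 rests on a separate argument that repeatedly squares the bit error probability.

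The paper is organized as follows. Section II contains preliminaries. The equivocation is bounded in Section III and the FER in Section IV. Window decoding is treated in Section V and BEC thresholds in Section VI. Section VII concludes. The longer proofs are in Appendices A–C.

## II. Preliminaries

### A. The ensemble

Fix $3\le J<K$. Let $c$ be a multiple of $K$ and put $r=Jc/K$. The *base graph* has $c$ variable nodes with $J$ sockets each and $r$ check nodes with $K$ sockets each. The two sets of sockets are matched uniformly at random. Each check socket, and hence each edge $e$, receives an independent *shift* $s_e\in\mathbb Z_M$ with distribution $\pi$.

Variable node $i$ carries a *block* of bits $x_{i,t}$, $t\in\mathbb Z_M$. Check node $j$ imposes the parity checks
$$\sum_{e=(i,j)}x_{i,t+s_e}=0,\qquad t\in\mathbb Z_M .$$
The resulting code $G$ has length $n=cM$. Its polynomial parity-check matrix $\mathbf H(D)$ has entries $\sum_{e=(i,j)}D^{s_e}$ modulo $D^M-1$. The case $M=1$ is the unstructured Richardson–Urbanke ensemble.

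The base graph has no multiple edges with probability bounded away from zero. Our upper bounds on error probabilities therefore also hold, up to a constant factor, conditionally on this event. All entries of $\mathbf H(D)$ are then monomials or zeros.

For a set $V$ of variable nodes, $N(V)$ is the set of adjacent check nodes. For a set $T$ of check nodes, $G-T$ is the code with their parity checks deleted.

On a symmetric channel, decoding a linear code is equivalent to the following problem. A uniform word $X\in\mathbb F_2^n$ is sent, and the receiver sees the channel output $Y$ and the syndrome $S$. The *equivocation* is
$$\mathcal H(G)=H(X\mid Y,S).$$
Entropies are in bits and are always computed for a fixed code. Deleting one parity check increases $\mathcal H$ by an amount in $[0,1]$. We write $P_e$ for the FER of ML decoding with random tie-breaking.

### B. Channels

We recall standard facts from [3, Ch. 4] and [7, Sec. II]. A binary memoryless symmetric (BMS) channel $\mathsf x$ is equivalent to a binary symmetric channel (BSC) whose random crossover probability $p\in[0,1/2]$ is known to the receiver. The perfect and useless channels are denoted by $\Delta_\infty$ and $\Delta_0$.

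The space of BMS channels is compact under weak convergence of the law of $p$. Sequences ordered by degradation converge, and degradation is preserved in limits. The variable and check operations $\circledast$ and $\boxtimes$ are continuous, bilinear in mixtures, and monotone under degradation.

Put $m_k(\mathsf x)=\mathrm E(1-2p)^{2k}$ and $\kappa_k=1/(2k(2k-1)\ln2)$, so that $\sum_{k\ge1}\kappa_k=1$. Degradation does not increase $m_k$, and $m_k(\mathsf x\boxtimes\mathsf y)=m_k(\mathsf x)m_k(\mathsf y)$. The channel entropy satisfies
$$H(\mathsf x)=\sum_k\kappa_k(1-m_k(\mathsf x)),\qquad H(\mathsf x\circledast\mathsf y)=\sum_k\kappa_k(1-m_k(\mathsf x))(1-m_k(\mathsf y)).\tag{1}$$
The Bhattacharyya parameter $Z$ is multiplicative under $\circledast$, subadditive under $\boxtimes$, and satisfies $H\le Z\le1$.

For a channel $\mathsf w$ and $\gamma\in[0,1)$, define
$$g_\gamma(\mathsf x)=\gamma\Delta_0+(1-\gamma)\,\mathsf x^{\boxtimes(K-1)},$$
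$$\Phi_\gamma(\mathsf x;\mathsf w)=H\big(\mathsf w\circledast g_\gamma(\mathsf x)^{\circledast J}\big)-J(1-\gamma)\Big[H(\mathsf x^{\boxtimes(K-1)})-\tfrac{K-1}{K}H(\mathsf x^{\boxtimes K})\Big].$$
The *replica-symmetric value* is $\Phi^*(\mathsf w)=\max_{\mathsf x}\Phi_0(\mathsf x;\mathsf w)$. It is nonnegative because $\Phi_0(\Delta_\infty;\mathsf w)=0$. We call $\mathsf w$ *subcritical* if $\Phi_0(\mathsf x;\mathsf w)<0$ for all $\mathsf x\ne\Delta_\infty$.

For a family $\mathsf w_\varepsilon$ that degrades strictly with $\varepsilon$, let
$$\varepsilon^*=\sup\{\varepsilon:\Phi^*(\mathsf w_\varepsilon)=0\}.$$
For $\mathsf x\ne\Delta_\infty$, the function $\Phi_0(\mathsf x;\mathsf w_\varepsilon)$ increases strictly with $\varepsilon$ [7, Prop. 8(iv)]. Hence every channel with $\varepsilon<\varepsilon^*$ is subcritical.

For $M=1$ and even $K$, Montanari's bound [5], [8, Eq. (19)] states that
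$$\liminf_{n\to\infty}\mathrm E\,\mathcal H(G)/n\ge\Phi^*(\mathsf w).\tag{2}$$
Together with Theorem 1 below, it identifies $\varepsilon^*$ as the ML threshold of the unstructured ensemble for even $K$. This is our only use of (2).

## III. Average Equivocation of QC LDPC Ensembles

### A. A bound uniform in the circulant size

**Theorem 1.** For every BMS channel $\mathsf w$,
$$\limsup_{c\to\infty}\ \sup_{M,\pi}\ \frac{\mathrm E\,\mathcal H(G)}{n}\le\Phi^*(\mathsf w).$$

We shall also need a version with some checks deleted. Let $T_0$ contain each check node independently with probability $\gamma$.

For an integer $L\ge1$, consider the following density evolution on $\mathbb Z$:
$$\mathsf a_p=\frac1L\sum_{l=0}^{L-1}\mathsf v_{p-l},\qquad 
\mathsf b_p=\frac1L\sum_{l=0}^{L-1}g_\gamma(\mathsf a_{p+l}),\qquad
\mathsf v_p=\begin{cases}\Delta_\infty,&p<0,\\ \mathsf w\circledast\mathsf b_p^{\circledast(J-1)},&p\ge0.\end{cases}\tag{3}$$
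Start it from $\mathsf v_p=\mathsf w$ for $p\ge0$. Let $E_\ell$ be the value of $H(\mathsf w\circledast\mathsf b_0^{\circledast J})$ in iteration $\ell$.

**Lemma 1.** For all $\gamma$, $L$, and $\ell\ge1$,
$$\limsup_{c\to\infty}\ \sup_{M,\pi}\ \mathrm E\,\mathcal H(G-T_0)/n\le E_\ell .$$

*Proof:* See Appendix A. ∎

The next lemma is a one-sided form of the potential argument of [7].

**Lemma 2.** The limit $E_\infty=\lim_\ell E_\ell$ exists. Moreover, some solution of $\mathsf x=\mathsf w\circledast g_\gamma(\mathsf x)^{\circledast(J-1)}$ satisfies
$$0\le E_\infty\le\min\{H(\mathsf x),\ \Phi_\gamma(\mathsf x;\mathsf w)+J/L\}.$$

*Proof:* The iterates improve with $\ell$ and degrade with $p$. They therefore converge to a solution of (3) that degrades with $p$. Its limit $\mathsf x=\lim_{p\to\infty}\mathsf v_p$ solves the stated equation, and $E_\infty\le H(\mathsf v_0)\le H(\mathsf x)$.

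For $p\ge0$, replace the $J$ factors $\mathsf b_p$ by $\mathsf b_{p+1}$ one at a time. By (1) and monotonicity,
$$H(\mathsf w\circledast\mathsf b_{p+1}^{\circledast J})-H(\mathsf w\circledast\mathsf b_p^{\circledast J})\ge J\sum_k\kappa_k\big(1-m_k(\mathsf v_p)\big)\big(m_k(\mathsf b_p)-m_k(\mathsf b_{p+1})\big).\tag{4}$$
The right-hand side vanishes for $p<0$. Fix $k$ and put $z_p=m_k(\mathsf a_p)$ and $z=m_k(\mathsf x)$. The sequence $z_p$ decreases from $1$ to $z$ in steps of at most $1/L$. Exchanging the order of summation in (3) gives
$$\begin{aligned}
\sum_{p\in\mathbb Z}\big(1-m_k(\mathsf v_p)\big)\big(m_k(\mathsf b_p)-m_k(\mathsf b_{p+1})\big)
&=(1-\gamma)\sum_p(1-z_p)\big(z_p^{K-1}-z_{p+1}^{K-1}\big)\\
&\ge(1-\gamma)\int_z^1(1-t)\,d(t^{K-1})-\frac1L .
\end{aligned}$$
The integral equals $(1-z^{K-1})-\frac{K-1}{K}(1-z^K)$. Summing (4) over $p\ge0$ and using (1) yields $E_\infty\le\Phi_\gamma(\mathsf x;\mathsf w)+J/L$. ∎

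*Proof of Theorem 1:* Apply Lemmas 1 and 2 with $\gamma=0$. Let $\ell\to\infty$ and then $L\to\infty$. ∎

### B. Subcritical channels

Let $\Lambda$ be a random variable with values in a compact interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. For $\beta\in[1/2,1]$, let $\mathsf w^{(\beta)}$ be the BSC with known crossover probability $1/(1+e^{\beta\Lambda})$. This channel degrades as $\beta$ decreases. Write $\mathcal H_\beta$ for the equivocation on it.

**Lemma 3.** Let $\mathsf w$ be subcritical. There exist $\Lambda$ as above, $\beta_*\in[1/2,1)$, and $\gamma_*>0$ such that $\mathsf w^{(1)}$ is degraded with respect to $\mathsf w$ and, for each $\gamma\in[0,\gamma_*]$,
$$\limsup_{c\to\infty}\ \sup_{M,\pi}\ \mathrm E\,\mathcal H_{\beta_*}(G-T_0)/n\le4\gamma^2.$$

*Proof:* By compactness, there are $\gamma_*>0$ and an open neighborhood $\mathcal U$ of $\mathsf w$ such that $\Phi_\gamma(\mathsf x;\mathsf w')\le-\gamma_*$ whenever $\mathsf w'\in\mathcal U$, $\gamma\le\gamma_*$, and $Z(\mathsf x)\ge1/(4K^2)$. Apply Lemma 2 to $\mathsf w'$ with $L>J/\gamma_*$. Its fixed point must have $Z(\mathsf x)<1/(4K^2)$. Hence
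$$Z(\mathsf x)\le(\gamma+KZ(\mathsf x))^2\le2\gamma^2+Z(\mathsf x)/2 .$$
Thus $E_\infty\le4\gamma^2$, and Lemma 1 gives the desired bound for every channel in $\mathcal U$.

It remains to find $\Lambda$. Follow $\mathsf w$ by a BSC with small crossover probability $\xi$, so that $p\ge\xi$. Withhold $p$ from the receiver whenever $p>1/2-\xi$, and also independently with probability $\xi$. The withheld uses form a single BSC. Its crossover probability is below $1/2$, because $\Delta_0$ is not subcritical and so $\mathsf w\ne\Delta_0$.

This merging changes $p$ by at most $3\xi$ in mean. For small $\xi$, the resulting channel lies in $\mathcal U$ and has the form $\mathsf w^{(1)}$. Choose $\beta_*<1$ with $\mathsf w^{(\beta_*)}\in\mathcal U$. ∎

The next lemma converts equivocation into Hamming distance. It uses a monotone coupling of the noise, in the spirit of [19].

**Lemma 4.** There is a constant $C_0=C_0(\lambda_0,\lambda_1)$ with the following property. Let $1/2\le\beta'<\beta\le1$, and consider any linear code of length at most $n$. The number $d$ of wrong bits in any ML estimate on $\mathsf w^{(\beta)}$ satisfies, for all $z>0$,
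$$\mathrm E\,d\le\frac{C_0\mathcal H_{\beta'}}{\beta-\beta'},\qquad
\Pr\Big(d>\frac{C_0(\mathcal H_{\beta'}+z)}{\beta-\beta'}\Big)\le e^{-z^2/n}.$$

*Proof:* Put $\lambda(u)=-\Lambda_u$ if bit $u$ is flipped, and $\lambda(u)=\Lambda_u$ otherwise. For a word $\mathbf x$, let $\lambda(\mathbf x)$ be the sum over its support. The ML error is a codeword $\mathbf e$ with $\lambda(\mathbf e)\le0$.

The noise $\lambda'$ of $\mathsf w^{(\beta')}$ can be obtained by changing the signs of positive entries of $\lambda$ independently. Each sign changes with probability at least
$$\sigma=\frac{(\beta-\beta')\lambda_0}{2(1+e^{\lambda_1})}<1 .$$
Write $\lambda(\mathbf e)=\lambda^+-\lambda^-$, separating positive and negative terms. Since $\lambda(\mathbf e)\le0$,
$$\mathrm E[\lambda'(\mathbf e)\mid\lambda]\le\lambda(\mathbf e)-2\sigma\lambda^+\le-\sigma(\lambda^++\lambda^-)\le-\sigma\lambda_0d .$$
Define
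$$f(\lambda)=\mathrm E\Big[\ln\sum_{\mathbf x}e^{-\beta'\lambda'(\mathbf x)}\ \Big|\ \lambda\Big],$$
where the sum is over codewords. Keeping only the term $\mathbf x=\mathbf e$ gives $f\ge\sigma\lambda_0d/2$.

The sum is the reciprocal of the posterior probability of the transmitted word on $\mathsf w^{(\beta')}$. Hence $\mathrm Ef=\mathcal H_{\beta'}\ln2$, which proves the first claim. Changing one coordinate of $\lambda$ changes $f$ by at most $2\lambda_1$. McDiarmid's inequality proves the second claim. ∎

In particular, Lemmas 3 and 4 show that the average BER of optimal bitwise decoding tends to zero on every subcritical channel, uniformly in $M$ and $\pi$.

## IV. Error Probability Bounds

### A. Lower bound

Unlike the BER, the FER cannot vanish for all $M$. The reason is the determinant construction of low-weight codewords in [10], [11].

**Theorem 2.** Let $\mathsf w\ne\Delta_\infty$, let $p>0$ be its uncoded error probability, and put $d=cK^r$. Every code of the ensemble satisfies
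$$P_e\ge1-\exp(-Mp^d/d^2).$$
In particular, $P_e\to1$ if $c\to\infty$ and $M\ge\exp(K^c)$.

*Proof:* Choose a nonzero minor of $\mathbf H(D)$ of largest order $\rho\le r<c$, allowing $\rho=0$, and adjoin one more column. The $\rho+1$ cofactors form a nonzero vector. It is a codeword because all minors of order $\rho+1$ vanish. Each row contains at most $K$ monomials, so its weight is at most $d$.

At most $d^2$ cyclic shifts of this codeword meet its support. Hence at least $M/d^2$ shifts have pairwise disjoint supports. Reveal the transmitted codeword modulo their span. The receiver is left with independent repetition codes of length at most $d$, each having error probability at least $p^d$. This proves the bound. The last claim follows from $d=o(K^c)$. ∎

### B. Random coding upper bound

**Theorem 3.** Let $\mathsf w$ be subcritical and let $\pi$ be uniform on $\mathbb Z_M$. There are constants $\alpha,C>0$, depending only on $J$, $K$, and $\mathsf w$, such that
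$$\mathrm E\,P_e\le C/c\qquad\text{for all }\ 1\le M\le\exp(e^{\alpha c}).$$

*Proof:* See Appendix B. ∎

The term $C/c$ comes from base graphs with poor expansion. The remaining base graphs contribute $e^{-\Omega(c)}$.

## V. Sliding-Window ML Decoding of QC LDPC Codes

Suppose that the shifts lie in $\{0,\dots,\mu\}$, and let $\mu<W\le M$. As in [1], the *window* starting at $t$ consists of the bits at positions $t,\dots,t+W-1$ and the parity checks at positions $t,\dots,t+W-\mu-1$, all modulo $M$.

On a general BMS channel, we define SWML decoding as follows. Optimal bitwise decoding is applied to the code defined by each window. Each bit lies in $W$ windows, and its decision is taken from the one in which it has the smallest error probability. This choice does not depend on the channel output. Let $P_b^{\rm SW}$ be the resulting BER.

**Theorem 4.** Let $\mathsf w$ be subcritical. There are a constant $C$ and a sequence $\zeta_c\to0$ such that, for all $\mu<W\le M$ and every $\pi$ supported on $\{0,\dots,\mu\}$,
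$$\mathrm E\,P_b^{\rm SW}\le C\,\frac{\mu}{W}+\zeta_c .$$

*Proof:* Consider the QC code with the same base graph and shifts, but with circulant size $W$. Deleting $\mu r$ of its parity checks gives the window code. Lemma 3 with $\gamma=0$ is uniform in the circulant size. The window code therefore has
$$\mathrm E\,\mathcal H_{\beta_*}\le o(1)\,cW+\mu r .$$
Apply Lemma 4 with $\beta=1$ and $\beta'=\beta_*$. It shows that the bit error probability, averaged over the window and the ensemble, is at most $C\mu/W+o(1)$ on $\mathsf w^{(1)}$, and hence on $\mathsf w$. By cyclic symmetry, averaging over the $W$ windows containing a bit is the same as averaging over the $W$ positions of its block in one window. ∎

On the BEC, consider the decoder of [1] with the window advanced by one position at a time. Assume that it fills in every erasure determined by the current window. After one pass it leaves an expected fraction of at most $2P_b^{\rm SW}$ bits erased, since earlier recoveries can only help. A pass costs $O(nc^2W^3)$ operations. Thus, for any $\varepsilon<\varepsilon^*$, any memory $\mu$, and any positive target BER, fixed values of $c$ and $W$ meet the target for all $M\ge W$ in time linear in $n$.

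## VI. Thresholds

On the BEC the bound of Theorem 1 is exact for all degrees $3\le J<K$. Put $y(x)=1-(1-x)^{K-1}$ and
$$\varphi(x;\varepsilon)=\varepsilon\,y(x)^J-\frac JK\Big[1-(1-x)^K-Kx(1-x)^{K-1}\Big].$$

**Theorem 5.** On the BEC with erasure probability $\varepsilon$,
$$\lim_{c\to\infty}\ \sup_{M,\pi}\ \Big|\frac{\mathrm E\,\mathcal H(G)}n-\max_{0\le x\le1}\varphi(x;\varepsilon)\Big|=0,$$
and the maximum equals $\Phi^*$. In particular,
$$\varepsilon^*=\frac JK\ \min_{0<x\le1}\frac{1-(1-x)^K-Kx(1-x)^{K-1}}{y(x)^J}.$$

*Proof:* See Appendix C. ∎

Theorems 3 and 4 therefore apply for all $\varepsilon<\varepsilon^*$. For $\varepsilon>\varepsilon^*$, Fano's inequality keeps the average BER and FER of every decoder bounded away from zero.

The value $\varepsilon^*$ is the Maxwell threshold of [4]. The following values for rate $1/2$ are taken from [1], where they refer to unstructured codes.

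| $(J,K)$ | $(3,6)$ | $(4,8)$ | $(5,10)$ | $(6,12)$ |
|---|---|---|---|---|
| Lower bound of [1], unstructured codes | 0.48697 | 0.49705 | 0.49929 | 0.49982 |
| $\varepsilon^*$, now also the QC threshold | 0.48815 | 0.49774 | 0.49949 | 0.49988 |

## VII. Conclusion

For large random regular base matrices, circulant lifting does not lower the bitwise ML threshold on the BEC, or on any BMS channel when $K$ is even. With uniform shifts, the same holds for the FER up to a doubly exponential circulant size, and this order is optimal. The SWML decoder reaches the threshold in BER once its window is long compared with the memory. The best exponent $\alpha$, the FER of SWML decoding, and a converse to Theorem 1 for QC codes on general channels are not settled here.

## Appendix A

### Proof of Lemma 1

For a base node $v$, let $B(v)$ be the set of variable nodes within graph distance $2\ell$ of $v$. Distances are measured in the full base graph, including $T_0$. Let $b$ be a constant upper bound on $|B(v)|$. If check $j$ is adjacent to variable $i$, then $B(j)\subseteq B(i)$, by parity of distances.

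Fix an integer $\Theta$ and choose $\theta$ uniformly from $\{0,\dots,\Theta-1\}$. Number the check nodes $j_1,\dots,j_r$. Let $O$ consist of $Y$, the syndrome $S$ of $G-T_0$, and the *pinned* blocks $X_{B(j_1)},\dots,X_{B(j_\theta)}$. For a set $A$ of variable nodes, put
$$F=H(X\mid O)/M,\qquad F(A)=H(X_A\mid O)/M.$$
Define
$$f_c=\mathrm EF,\qquad u_c=\mathrm EF(B(i)),\qquad g_c=\mathrm EF(B(j_r)),$$
where $i$ is any variable node.

In this appendix, implied constants depend only on $J,K,\ell,\Theta$. Only $O(1)$ blocks are pinned, so
$$\mathrm E\,\mathcal H(G-T_0)/M=f_c+O(1).$$
Changing $O(1)$ base edges changes $O(1)$ check nodes and pinned blocks, and hence changes $F$ by $O(1)$.

**Step 1: the increment.** Put $q=J(K-1)$. We claim that
$$f_{c+K}-f_c\le Ku_{c+K}-qg_c+q^2b/\Theta+O(1/c).\tag{5}$$

Remove the last $q$ check nodes of $G$, freeing $JK(K-1)$ variable sockets. Add $K$ variable nodes and $JK$ check nodes. Join each new check to one new variable socket and to $K-1$ freed sockets, in a fixed order. Draw its shifts and its membership in $T_0$ independently. Call the result $G'$, and mark its quantities by primes.

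The graph $G'$ is distributed as the ensemble of size $c+K$, conditioned on the partners of the $JK$ new variable sockets. Without conditioning, these partners lie in distinct checks of index greater than $\Theta$ with probability $1-O(1/c)$. On that event we obtain the law of $G'$, up to renumbering. Matchings conditioned on any two choices of partners can be coupled by switchings so that they differ in $O(1)$ edges. Therefore, for each new variable $i$,
$$\mathrm EF'=f_{c+K}+O(1/c),\qquad \mathrm EF'(B'(i))=u_{c+K}+O(1/c).\tag{6}$$

Let $A$ be the union of $B(j)$ over the removed checks, and let $A'$ be the union of $B'(i)$ over the new variables. Then $A$ consists of the old variables within distance $2\ell-2$ of a variable with a freed socket. The set $A'$ consists of $A$ and the new variables.

With probability $1-O(1/c)$, no pinned variable has a freed socket, and the pinned sets of $G$ and $G'$ coincide. In that case
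$$H(X\mid X_A,O)=H(X'\mid X'_{A'},O').$$
Indeed, the conditioned blocks determine the syndromes of all removed or added checks, and the new channel outputs give no further information. By the chain rule, $F'-F=F'(A')-F(A)$. In the exceptional case both sides are $O(1)$. Subadditivity and (6) now give
$$f_{c+K}-f_c\le Ku_{c+K}-\mathrm EF(A)+O(1/c).$$

To bound $\mathrm EF(A)$, put
$$\psi(t)=\mathrm E\,H\big(X_{B(j_{t+1})}\mid Y,S,X_{B(j_1)},\dots,X_{B(j_t)}\big)/M\in[0,b].$$
The checks are exchangeable, so $g_c=\mathrm E_\theta\psi(\theta)$ and $\mathrm EF(A)=\sum_{t=0}^{q-1}\mathrm E_\theta\psi(\theta+t)$. Each summand is at least $g_c-qb/\Theta$. This proves (5).

**Step 2: a local order.** We claim that
$$Ku_c-qg_c\le KE_\ell+O(1/c).\tag{7}$$

Give each base edge an independent uniform label in $\{0,\dots,L-1\}$. If the radius-$2\ell$ neighborhood of $v$ is a tree, assign heights to its nodes by requiring, on each edge,
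$$\text{height of check}=\text{height of variable}+\text{label}.$$
Heights are determined up to an additive constant. Order $B(v)$ by height, breaking ties by index. If the neighborhood is not a tree, order $B(v)$ by index.

The chain rule gives $F(B(v))=\sum_{u\in B(v)}\tau(v,u)$, where
$$\tau(v,u)=H\big(X_u\mid O,\ (X_{u'}:u'\in B(v)\text{ precedes }u)\big)/M .$$
Regrouping by the variable node $u$,
$$\sum_iF(B(i))-(K-1)\sum_jF(B(j))=\sum_u\Big[\sum_{i:\,u\in B(i)}\tau(i,u)-(K-1)\sum_{j:\,u\in B(j)}\tau(j,u)\Big].\tag{8}$$

Suppose that the radius-$4\ell$ neighborhood of $u$ is a tree, and root it at $u$. Each check $j$ in the bracket has $K-1$ children, all of which occur in the first sum. Each $i\ne u$ in that sum is a child of exactly one such $j$. For a child $i$ of $j$, the orders on $B(j)\subseteq B(i)$ agree, so $\tau(i,u)\le\tau(j,u)$. The bracket is therefore at most $\tau(u,u)$.

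Give $u$ height zero. In $\tau(u,u)$, keep only the conditioning on blocks of negative height and on the outputs and syndromes within distance $2\ell$ of $u$. This can only increase the entropy.

The lift of a tree consists of $M$ disjoint copies of that tree, whatever the shifts. The resulting normalized entropy is thus the entropy of the root bit in a single copy. Its average over the labels and $T_0$ is $E_\ell$. Indeed, (3) is the exact tree recursion, with $\mathsf v_p$ describing the message from a variable of height $p$.

The expected number of nodes $u$ whose neighborhood is not a tree is $O(1)$, and each contributes $O(1)$. The left-hand side of (8) has expectation $cu_c-(K-1)rg_c+O(1)$. This proves (7).

**Step 3: summation.** By (5) and (7),
$$f_{c+K}-f_c\le KE_\ell+K(u_{c+K}-u_c)+q^2b/\Theta+O(1/c).$$
The second term telescopes, and $0\le u_c\le b$. Hence
$$f_c/c\le E_\ell+q^2b/\Theta+O(c^{-1}\log c),$$
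uniformly in $M$ and $\pi$. Let $c\to\infty$ and then $\Theta\to\infty$. ∎

## Appendix B

### Proof of Theorem 3

Take $\Lambda$, $\beta_*$, and $\gamma_*$ from Lemma 3, and put $\beta^\circ=(1+\beta_*)/2$. It suffices to treat the channel $\mathsf w^{(1)}$ and large $c$.

For a set $V$ of variable nodes and $i\notin V$, let $p_\beta(V,i)$ be the optimal error probability for the bit $(i,0)$ in $G-N(V)$ on $\mathsf w^{(\beta)}$. By cyclic symmetry, it is the same for every bit of block $i$. The union bound gives
$$P_e\le n\max_ip_1(\emptyset,i).\tag{9}$$
We first make $p_\beta(V,i)$ exponentially small for many sets $V$. We then square the bound $\Theta(c)$ times, shrinking the family of sets at each step.

**Step 1: closed sets.** There is $\gamma_0>0$ such that, with probability $1-O(1/c)$,
$$|N(V)|\ge(J-9/8)|V|\qquad\text{whenever }|V|\le\gamma_0c.\tag{10}$$
This is the usual expansion estimate [20]. Expose the $Jv$ edges of a set of size $v\le c/2$. Each meets an already visited check with probability at most $2Kv/c$, and a violation needs more than $9v/8$ such events. The failure probability is therefore at most
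$$\sum_{1\le v\le\gamma_0c}(2^{J+1}eK)^v(2Kv/c)^{\lfloor v/8\rfloor+1},$$
which is $O(1/c)$ for small $\gamma_0$.

We use a closure operation of the kind familiar from [21]. Put
$$\partial(V)=|N(V)|-(J-5/4)|V|.$$
Call $V$ *closed* if $|V|\le\gamma_0c$ and no superset of size at most $\gamma_0c$ has smaller $\partial$. Every set $A$ of size at most $\gamma_0c$ has a closed superset $V$ with $\partial(V)\le\partial(A)$: take a minimizer. Under (10), the empty set is closed, and every closed set satisfies $|V|\le8\partial(V)$.

For $U$ disjoint from $V$, a *single check* is a check outside $N(V)$ joined to $U$ by exactly one edge. If $V$ is closed and $|V\cup U|\le\gamma_0c$, the number of single checks is at least
$$2|N(U)\setminus N(V)|-J|U|\ge(J-5/2)|U|\ge|U|/2 .\tag{11}$$

**Step 2: witnesses.** Fix $V$ and $i\notin V$. A *link* is a path variable–check–variable in the base graph. A *witness of size $k$* consists of:

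- a set $U\ni i$ of $k$ variable nodes, disjoint from $V$ and having at least $k/2$ single checks;
- a spanning tree of links on $U$;
- for each single check, one of its $K-1$ sockets not joined to $U$, called a *boundary socket*.

There are at most $(eJK)^k$ choices for the tree and $K^{Jk}$ for the sockets. Thus every base graph has at most $A_0^k$ witnesses of size $k$, where $A_0=eJK^{J+1}$. Put $A_1=2^JA_0$.

Lifting the tree from the bit $(i,0)$ selects one bit in each block of $U$. Each single check has one lifted parity check containing a selected bit. Its boundary socket leads from that parity check to a *boundary bit*. The position of this bit is $t+s_e$, where $s_e$ is the shift of the boundary socket and $t$ depends only on shifts of edges at $U$. Consequently:

(∗) *Given the base graph and all shifts other than those of the boundary sockets, the boundary bits are independent and uniform in their blocks.*

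Boundary bits are counted with multiplicity. Call a family of witnesses *complete* if every codeword of $G-N(V)$ with a one at $(i,0)$ has ones at all boundary bits of some witness in the family. For closed $V$, the following families are complete.

(a) All witnesses of size $k$, provided $|V|+k\le\gamma_0c$.

(b) All witnesses of size greater than $32$ with $U\subseteq V'$ and all boundary bits outside the blocks of $V'$. Here $V'\supseteq V$ is any set of size at most $\gamma_0c$ containing all variables within $32$ links of $i$.

To see this, take such a codeword and start with $U=\{i\}$ and the selected bit $(i,0)$. At each single check, the lifted parity check contains a selected one. It must therefore contain another one, in a block outside $V\cup U$. We may add that block and select that bit. By (11), single checks always exist.

For (a), continue until $|U|=k$. For (b), continue as long as a block of $V'$ can be added. In both cases, finish by choosing at each single check a socket leading to a one. In case (b) these sockets lead outside $V'$, to variables within $|U|$ links of $i$. Hence $|U|>32$.

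Now suppose that each witness in a complete family has an estimate of its boundary bits, computed from $Y$ and the syndrome of $G-N(V)$. Call the witness *misleading* if at least half of these estimates are wrong. Then, for a fixed code,
$$p_\beta(V,i)\le\Pr(\text{some witness in the family is misleading}).\tag{12}$$

Indeed, consider two words with the observed syndrome that differ at $(i,0)$. Choose a witness for their sum by a fixed rule. The words differ at all its boundary bits. Say that one *beats* the other if it agrees with more than half of the estimates. Output the value at $(i,0)$ of a word that beats all words having the opposite value there. If no witness is misleading, then $X$ is such a word, and no word with the opposite value is. This proves (12).

**Step 3: an exponentially small bound.** We choose constants in the following order.

- Put $C_1=7C_0/(\beta^\circ-\beta_*)$. Choose $0<\gamma\le\min\{\gamma_*,1/2\}$ so that $\delta=JC_1\gamma$ satisfies $A_1\delta^{1/4}\le1/e$.
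- Choose $a>0$ so that $8a\le\min\{\gamma_0,\gamma^2/J\}$ and so that $k=\lceil6ac\rceil$ satisfies $A_0^ke^{-\gamma^4c}\le e^{-k}$ for large $c$.
- Put $\Gamma=2(JK)^{32}$. Choose $a'>0$ so that, with $Q=\lfloor a'c\rfloor$, we have $8\Gamma Q\le ac$ and there are at most $e^{ac/2}$ sets of at most $8\Gamma Q$ variable nodes.

Draw the auxiliary set $T_0$ with parameter $\gamma$. Let $\mathcal G$ be the event that
$$|T_0|\ge\gamma r/2\qquad\text{and}\qquad\mathcal H_{\beta_*}(G-T_0)\le5\gamma^2n .$$
Expose the check nodes one at a time, with their edges, shifts, and membership in $T_0$. By switchings, the martingale differences of the equivocation are $O(M)$. Lemma 3 and Azuma's inequality give $\Pr(\mathcal G)=1-e^{-\Omega(c)}$.

Fix $V$ with $|V|\le ac$ and $i\notin V$. For a witness of size $k$, put $T=T_0\cup N(V\cup U)$ and use the ML estimate of $X$ in $G-T$ on $\mathsf w^{(\beta^\circ)}$. Since $J|V\cup U|\le\gamma^2c$, the event $\mathcal G$ implies
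$$\mathcal H_{\beta_*}(G-T)\le6\gamma^2n.\tag{13}$$

A *description* of a witness lists $U$, all edges at $V\cup U$, the tree, and the boundary sockets. It does not list the partners of the boundary sockets. It is *realized* if the base graph contains the listed edges. At most $A_0^k$ descriptions are realized in any base graph, so their probabilities of being realized sum to at most $A_0^k$.

Condition on one description being realized. The rest of the matching is then uniform. Reveal $T_0$ and the edges and shifts of all checks outside $T$. This determines whether (13) and $|T_0|\ge\gamma r/2$ hold; suppose that they do. Next reveal $X$ and $Y$, and let $\rho_v$ be the fraction of wrong bits in block $v$ of the estimate. Lemma 4 with $z=\gamma^2n$ gives
$$\sum_v\rho_v\le C_1\gamma^2c,$$
except with probability at most $e^{-\gamma^4c}$.

At least $K|T_0|-J|V\cup U|\ge\gamma c$ variable sockets are still unmatched. The mean of $\rho_v$ over these sockets is therefore at most $\delta$. The partners of the boundary sockets form a uniform sample from them without replacement. By (∗) and Maclaurin's inequality, any $t$ specified boundary bits are all wrong with probability at most $\delta^t$.

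There are between $k/2$ and $Jk$ boundary bits. The witness is thus misleading with probability at most $2^{Jk}\delta^{k/4}$. Summing over descriptions,
$$\Pr(\mathcal G\text{ and some witness of size }k\text{ is misleading})\le A_1^k\delta^{k/4}+A_0^ke^{-\gamma^4c}\le2e^{-6ac}.$$
This probability is over both the code and the channel. Apply Markov's inequality to the conditional probability given the code and $T_0$. Then take a union bound over $i$ and all $V$ with $|V|\le8\Gamma Q$.

Let $\mathcal V_t$ be the family of closed sets with $\partial(V)\le t\Gamma$. Under (10), members of $\mathcal V_Q$ have size at most $8\Gamma Q$. By (12) and family (a), outside an event of probability $e^{-\Omega(c)}$, property (10) implies
$$p_{\beta^\circ}(V,i)\le e^{-3ac}\qquad\text{for all }V\in\mathcal V_Q,\ i\notin V.\tag{14}$$
If $M\le e^{2ac}$, then (9) and (14) give $P_e\le ce^{-ac}$, and the theorem follows. Assume from now on that $M>e^{2ac}$.

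**Step 4: repeated squaring.** Fix a base graph satisfying (10). Define
$$\beta_t=1-\frac tQ(1-\beta^\circ),\qquad \eta_Q=e^{-ac},\qquad \eta_t=\max\{\eta_{t+1}^2,\,M^{-1/2}\}.$$
Every $\eta_t$ lies in $[M^{-1/2},e^{-ac}]$. Let $\mathcal S_t$ be the event, determined by the shifts, that
$$p_{\beta_t}(V,i)\le\eta_t\qquad\text{for all }V\in\mathcal V_t,\ i\notin V .$$
Property (14) implies $\mathcal S_Q$.

Fix $0\le t<Q$, $V\in\mathcal V_t$, and $i\notin V$. Write $\eta=\eta_{t+1}$. Add to $V$ the at most $(JK)^{32}$ variables within $32$ links of $i$. Each increases $\partial$ by at most $5/4$, so the enlarged set has a closed superset $V'\in\mathcal V_{t+1}$.

Condition on the shifts of the checks outside $N(V')$, and suppose that
$$p_{\beta_{t+1}}(V',v)\le\eta\qquad\text{for all }v\notin V'.\tag{15}$$
This event is determined by the conditioning and is implied by $\mathcal S_{t+1}$.

Consider the code $G-N(V')$ restricted to the blocks outside $V'$. By Fano's inequality, its equivocation on $\mathsf w^{(\beta_{t+1})}$ is at most $2n\sqrt\eta$. Apply Lemma 4 to its ML estimate on $\mathsf w^{(\beta_t)}$, with $z=n\sqrt\eta$. Since $\beta_t-\beta_{t+1}=\Theta(1/c)$, every block has error fraction at most
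$$\delta'=O(c^2\sqrt\eta),$$
except on a channel event of probability at most $e^{-n\eta}\le\eta^3$. The last inequality uses $\eta\ge M^{-1/2}$. Neither the estimate nor this exceptional event depends on the shifts at $N(V')$.

Use this estimate for all witnesses in family (b). Their boundary sockets belong to $N(V')$. By (∗), for each channel outcome outside the exceptional event, the probability over the remaining shifts that some witness is misleading is at most
$$\sum_{l>32}\big(A_1\delta'^{1/4}\big)^l=O(c^{16}\eta^4).$$
Average over the channel and apply Markov's inequality at level $\eta^3$. Together with (12), this gives
$$\Pr\big(\text{(15) holds and }p_{\beta_t}(V,i)>2\eta^3\big)=O(c^{16}\eta)=O(c^{16}e^{-ac}).$$

There are at most $Qce^{ac/2}$ triples $(t,V,i)$. Hence, outside an event of probability $e^{-\Omega(c)}$, the following holds for every $t<Q$:
$$\mathcal S_{t+1}\ \Longrightarrow\ p_{\beta_t}(V,i)\le2\eta_{t+1}^3\le\eta_t\quad\text{for all }V\in\mathcal V_t,\ i\notin V .$$
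Starting from $\mathcal S_Q$, we obtain $p_1(\emptyset,i)\le2\eta_1^3$.

Put $\alpha=a'\ln2$. If $M\le\exp(e^{\alpha c})$ and $c$ is large, then
$$\eta_1=\max\{\exp(-ac\,2^{Q-1}),\,M^{-1/2}\}=M^{-1/2}.$$
By (9), $P_e\le2cM^{-1/2}\le2ce^{-ac}$. The excluded events have total probability $O(1/c)$, which proves the theorem. ∎

## Appendix C

### Proof of Theorem 5

**Step 1: evaluation of $\Phi^*$.** We first show that any BMS channels $\mathsf z_1,\dots,\mathsf z_J$ satisfy
$$H(\mathsf z_1\circledast\dots\circledast\mathsf z_J)\le\sum_k\kappa_k\prod_{l=1}^J\big(1-m_k(\mathsf z_l)\big).\tag{16}$$
For two channels $\mathsf z,\mathsf z'$, put
$$d_k=\big(1-m_k(\mathsf z\circledast\mathsf z')\big)-\big(1-m_k(\mathsf z)\big)\big(1-m_k(\mathsf z')\big).$$
It suffices to prove that $\sum_k\kappa_k\omega_kd_k\le0$ for every bounded nondecreasing sequence $\omega_k$. We can then split off the factors in (16) one at a time, since each $1-m_k(\mathsf z_l)$ is nonnegative and nondecreasing in $k$.

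By bilinearity and continuity, we may take $\mathsf z$ and $\mathsf z'$ to be BSCs whose values of $1-2p$ are $s$ and $t$, with $0<t\le s<1$. Then
$$d_k=s^{2k}+t^{2k}-(st)^{2k}-\frac{1+st}2\Big(\frac{s+t}{1+st}\Big)^{2k}-\frac{1-st}2\Big(\frac{s-t}{1-st}\Big)^{2k}.$$
Let $R(z)$ be the sum of the coefficients of those terms whose base exceeds $z$. We have $R(z)\le0$ for $z>s$ and $R(z)\ge0$ for $z<s$. Hence
$$\frac{d_k}{2k\,s^{2k-1}}=\int_0^1(z/s)^{2k-1}R(z)\,dz$$
is nonincreasing in $k$. So $d_k$ changes sign at most once, from positive to negative. By (1), $\sum_k\kappa_kd_k=0$. The weighted inequality follows, and so does (16).

Let $\mathsf w$ be the BEC with erasure probability $\varepsilon$. Then $H(\mathsf w\circledast\mathsf z)=\varepsilon H(\mathsf z)$, and (1) and (16) give
$$\Phi_0(\mathsf x;\mathsf w)\le\sum_k\kappa_k\,\varphi\big(1-m_k(\mathsf x);\varepsilon\big).$$
Equality holds when $\mathsf x$ is a BEC. Thus $\Phi^*(\mathsf w)=\max_x\varphi(x;\varepsilon)$. This gives the formula for $\varepsilon^*$, and Theorem 1 gives the upper bound on the equivocation.

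**Step 2: the lower bound.** We count variables and checks in the residual graph, as in [4]. Let $A_\ell$ be the set of bits still erased after $\ell$ iterations of belief propagation. The equivocation is the expected nullity of the erased columns of the parity-check matrix. This nullity is at least $|A_\ell|$ minus the number of parity checks meeting $A_\ell$.

Both counts are determined by neighborhoods of bounded radius. A tree-like base neighborhood lifts to copies of itself. Their normalized expectations therefore converge to the values on the infinite regular tree, uniformly in $M$ and $\pi$.

Now let $\ell\to\infty$. The message erasure probability on the tree tends to the largest solution $x_0\in[0,1]$ of $x=\varepsilon y(x)^{J-1}$. A bit remains erased with probability $\varepsilon y(x_0)^J$. A check meets such a bit exactly when at least two of its incoming messages are erasures. The limiting lower bound is thus $\varphi(x_0;\varepsilon)$. The equivocation is also nonnegative.

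It remains to check that $\max_x\varphi(x;\varepsilon)=\max\{0,\varphi(x_0;\varepsilon)\}$. We have
$$\varphi'(x;\varepsilon)=J(K-1)(1-x)^{K-2}\big(\varepsilon y(x)^{J-1}-x\big).$$
The derivative of $y(x)^{J-1}$ is proportional to $y^{J-2}(1-y)^{(K-2)/(K-1)}$, which is unimodal and vanishes at both ends. So $\varepsilon y(x)^{J-1}-x$ starts at zero, decreases, and has at most one interval of increase. The set where it is positive is therefore empty or an interval ending at $x_0$. Hence $\varphi$ attains its maximum at $0$ or at $x_0$. ∎
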